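# Weighted Ensemble without a Progress Coordinate: Nearly Polynomial Cost Away from Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted ensemble gives consistent steady-state averages for any bins, but its efficiency depends on a good progress coordinate. We show that the method can compute such a coordinate by calling itself, without inspecting any state. Suppose that $H$ bounds the size of an observable $\phi$, the mixing time, and the influence of one transition. Suppose also that the moment generating functions of $\phi$, at all times and from all starting points, have no complex zeros within a fixed distance of $[0,1]$. Then weighted ensemble estimates the stationary mean of $e^\phi$, and the tail probabilities of $\phi$ in the corresponding range, to fixed relative accuracy at cost $H^{O(\log\log H)}$. Conversely, an algorithm that only copies states, advances them and evaluates $\phi$ needs worst-case cost $H^{\Omega(\log\log H)}$ to estimate that mean. We verify the assumptions for a class of discretized contractive diffusions with analytic coefficients, and for boundary-driven symmetric exclusion on any connected finite graph.

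*Keywords:* weighted ensemble, rare events, splitting, progress coordinate, Lee–Yang zeros, query complexity.

## 1. Introduction

Weighted ensemble [11] samples rare states of a Markov chain by resampling weighted particles inside bins. It requires only a simulator of the chain. Aristoff [1] proved that, for uniformly ergodic chains, its time averages converge at any fixed particle number, however the bins are chosen.

Efficiency is a separate matter. Bins are usually level sets of a *progress coordinate* chosen from knowledge of the system. The optimal coordinates are known [2, 3, 20], but they are defined through the solution of the problem being simulated. Other rare event methods share this difficulty. Guarantees for splitting require a subsolution or a suitable importance function [7, 8]. Recent nonasymptotic guarantees require an approximate value function [10], or a known density and collective variables that capture all slow directions [12]. Coordinates can also be learned [9], with an error that depends on the quality of the fit.

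This article determines the cost of having no coordinate at all, when no phase transition separates typical behavior from the rare event. As in Yang and Lee [21], we express this condition through complex zeros of moment generating functions. We require it from every starting point.

Our first contribution is a weighted ensemble whose bins are computed by other weighted ensembles. If $H$ bounds the observable, the mixing time and the influence of one transition, its cost is $H^{O(\log\log H)}$. The probabilities it estimates can be exponentially small in a power of $H$. It needs no reversibility, model or function class, and the dimension enters only through the assumptions.

Our second contribution is a matching lower bound for estimating the exponential moment with algorithms that do not inspect states. In particular, polynomial cost is impossible in this setting. We know of no earlier version of either bound.

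Several ingredients come from earlier work. Lookahead and nested simulation are established ideas in sequential Monte Carlo [14, 16]. Sinclair and Jerrum [19] showed that crude conditional estimates can be refined in polynomial time, and [10] gives particle versions of this principle. Extrapolation through a zero-free region is Barvinok's method [4, 5]. For explicitly given models of size $n$, it typically costs $n^{O(\log n)}$, and further structure can make it polynomial [18]. Yin and Zhang [22] extrapolate from real interpolation nodes, as we do. The new step is to alternate extrapolation with resampling, so that the error is reset at each of $O(\log\log H)$ levels.

Section 2 describes the method, and Section 3 states the results. Section 4 compares the method with direct Monte Carlo and gives two examples. Section 5 contains the proofs.

## 2. Description of the method

Let $K$ be a Markov kernel with invariant distribution $\mu$. Let $x_0$ be an initial state and $\phi$ a bounded measurable real function. For complex $z$ and real $\theta$, write

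$$Z_t(z,x)=K^te^{z\phi}(x),\qquad \Lambda_t(\theta,x)=\log Z_t(\theta,x),$$

$$Z(z)=\mu(e^{z\phi}),\qquad \Lambda(\theta)=\log Z(\theta).$$

An algorithm is **blind** if it can only copy a stored state, advance it by an independent step of $K$, and evaluate $\phi$ on it. Its **cost** is the maximum number of steps and evaluations it makes.

The method has two parameters: an integer $H$, always taken larger than an absolute constant, and $\rho\in(0,1]$. Set $S=6H^2$.

An ensemble consists of particles $\xi_t^1,\dots,\xi_t^N$ with positive weights $\omega_t^i$ summing to one. Write $\eta_t=\sum_i\omega_t^i\delta_{\xi_t^i}$. We use the step from [1], with bins determined by real-valued *scores*.

**Algorithm 1 (One step).**

1. Put two particles in the same bin if their scores have the same integer part. Divide $N$ children as evenly as possible among the nonempty bins.
2. In each bin $u$, draw its $N_t(u)$ children independently from its particles, in proportion to their weights. Divide the bin's weight $\omega_t(u)$ equally among the children.
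3. Advance the children independently using $K$.

The scores come from forecasts of $\Lambda_t(\theta,x)$. Define

$$q_j=\max(1,2^{-j}\log H),\qquad \alpha_0=1/H,\qquad \alpha_j=\min\big(1,\alpha_{j-1}+\tfrac\rho2e^{-q_j}\big).$$

Then $\alpha_D=1$ for some

$$D\le \log_2\log H+2e/\rho+2. \tag{1}$$

**Algorithm 2 (Forecasts of $\Lambda_t(\theta,x)$, for $0\le t\le S$ and $0\le\theta\le1$).**

*Rough forecast.* If $\theta\le\alpha_0$, return $0$. If $\alpha_{j-1}<\theta\le\alpha_j$, let

$$r=\Big\lceil \frac{2\log H}{q_j}\Big\rceil,\qquad \theta_i=\alpha_{j-1}-\frac{i-1}{r}\cdot\frac\rho2e^{-2q_j}\quad(1\le i\le r).$$

Obtain precise forecasts of $\Lambda_t(\theta_i,x)$. Interpolate them by a polynomial of degree less than $r$, and return its value at $\theta$.

*Precise forecast.* Start $(2H+1)H^{20}$ equally weighted particles at $x$ and apply Algorithm 1 for $t$ steps. At time $s$, the score of a particle $\xi$ is the median of $H$ rough forecasts of $\Lambda_{t-s}(\theta,\xi)$, clipped to $[-H,H]$. Record $\log\eta_t(e^{\theta\phi})$. Return the median over $40H$ such runs.

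The nodes $\theta_i$ lie in $[0,\alpha_{j-1}]$, because $q_{j-1}\le2q_j$ and $q_0=\log H$. The recursion therefore terminates.

For long time averages, define

$$F=\frac1{H+1}\sum_{\theta\in\{0,1/H,\dots,1\}}\frac{e^{\theta\phi}}{Z(\theta)},\qquad G=\sum_{s=1}^SK^sF. \tag{2}$$

Our progress coordinate is $\log G$.

**Algorithm 3 (Steady state).** Start $(3H+1)H^{10}$ equally weighted particles at $x_0$ and iterate Algorithm 1. The score of $\xi$ is an estimate of $\log G(\xi)$, clipped to $[0,3H]$. To compute it, replace $Z(\theta)$ in (2) by $Z_S(\theta,x_0)$, and then replace every $Z_s$ by the exponential of a precise forecast. With $t_0=(2H+1)S$, output

$$\widehat\mu_T=\frac1T\sum_{t=t_0}^{t_0+T-1}\eta_t.$$

### 2.1. Algorithm details and remarks

- Every forecast uses fresh randomness. All three algorithms are blind.
- Forecasts only determine the bins of the ensemble that requests them. Thus, if $K$ is uniformly ergodic, the ergodic theorem of [1] gives $\widehat\mu_T(f)\to\mu(f)$ almost surely for bounded $f$, even when the assumptions below fail.
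- The powers of $H$ are chosen for short proofs. They are not practical recommendations.

## 3. Main results

### 3.1. Assumptions

Below, $c$ and $C$ are positive absolute constants that may change from line to line. Total variation distance is the supremum over measurable sets.

**Assumption 1 (Problem size).**

(a) $|\phi|\le H$.

(b) $K[Z_t(\theta,\cdot)^2](x)\le HZ_{t+1}(\theta,x)^2$ for all $x$, $t\ge0$ and $\theta\in[0,1]$.

(c) $\int K^s(x_0,dx)\,\|K^t(x,\cdot)-\mu\|_{TV}\le3e^{-t/H}$ for all $s,t\ge0$.

Part (b) prevents the rarity from being concentrated in one transition, which splitting cannot subdivide. It holds for a discrete chain whose nonzero transition probabilities are at least $1/H$. Part (c) holds for every uniformly ergodic chain, with $H$ of the order of its mixing time.

**Assumption 2 (No phase transition).** For all $x$ and $t\ge0$, we have $Z_t(z,x)\ne0$ whenever $\operatorname{dist}(z,[0,1])<\rho$.

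### 3.2. Upper bounds

Put

$$\mathcal C=H^{C(\log\log H+1/\rho)}.$$

**Theorem 1 (Forecasts).** Under Assumptions 1(a), 1(b) and 2, each precise forecast costs at most $\mathcal C$. Its error is at most $H^{-8}$ with probability at least $1-e^{-5H}$.

**Theorem 2 (Time averages).** Under Assumptions 1 and 2, computing $\widehat\mu_T$ costs at most $\mathcal CT$, including the burn-in and all forecasts. For every $T\ge1$, the following bounds hold.

(i) If $f$ is measurable and $|f|\le e^{\theta\phi}$ for some $\theta\in[0,1]$, then

$$\mathbb E\big[(\widehat\mu_T(f)-\mu(f))^2\big]\le\frac{144H^2Z(\theta)^2}{T}.$$

(ii) If $a\le\Lambda'(1)-C\rho^{-1}\log H$, then

$$\mathbb E\left[\left(\frac{\widehat\mu_T(\phi\ge a)}{\mu(\phi\ge a)}-1\right)^2\right]\le\frac{H^{C/\rho}}T.$$

The same ensemble serves every $f$ and every $a$. For fixed $\rho$, it gives $\mu(e^\phi)$ and the probabilities in (ii) with relative root mean square error $\varepsilon\in(0,1)$ at cost $H^{O(\log\log H)}\varepsilon^{-2}$.

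### 3.3. Lower bound

**Theorem 3 (Optimality).** Suppose that a blind algorithm returns $\mu(e^\phi)$ within a factor of $2$, with probability at least $3/4$, for every $(K,x_0,\phi)$ satisfying Assumptions 1 and 2 with $\rho=1$. Then its cost is at least $H^{c\log\log H}$.

Decreasing $\rho$ enlarges the class of problems. So for every fixed $\rho$, the optimal blind cost of estimating $\mu(e^\phi)$ is

$$H^{\Theta(\log\log H)}.$$

Exponential dependence on $1/\rho$ is also necessary; see Remark 1.

## 4. Comparison to direct Monte Carlo

In stationarity, direct Monte Carlo needs at least of order $1/p$ samples to see an event of probability $p$. Chernoff's bound gives

$$\mu\big(\phi\ge\Lambda'(\theta)\big)\le\exp\Big(-\int_0^\theta s\Lambda''(s)\,ds\Big).$$

Consider a system of size $n$ whose tilted variances $\Lambda''$ are of order $n$. The events in Theorem 2 then reach probability $e^{-cn}$. If $H$ is polynomial in $n$ and $\rho$ is fixed, the cost falls from exponential to $n^{O(\log\log n)}$.

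If accurate scores were supplied for free, our proofs would give polynomial cost. Theorem 3 therefore identifies the factor $\log\log H$ in the exponent as the price of lacking a coordinate.

There are two limitations. Assumption 2 may fail when competing pathways abruptly exchange dominance, so we make no claim about general barrier crossing. Also, Theorem 3 does not restrict algorithms that inspect states or use a model.

### 4.1. Examples

Let $n\ge2$ and $d\le e^n$. Let $\|\cdot\|$ be a conjugation-invariant norm on $\mathbb C^d$ with $|v|^2\le n\|v\|^2$, where $|\cdot|$ is the Euclidean norm. Consider the Euler scheme

$$X_{t+1}=X_t+\frac{b(X_t)-2X_t}{n}+\frac{\zeta_{t+1}}{\sqrt n},\qquad x_0=0, \tag{3}$$

with independent standard Gaussian vectors $\zeta_t$ in $\mathbb R^d$.

**Proposition 1 (Diffusions).** Suppose that $b(0)=0$ and $|\phi|\le n$ on $\mathbb R^d$. Suppose that $b$ and $\phi$ extend holomorphically to $\{\|\operatorname{Im}x\|<1\}$, and that on this set

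$$\|Db\|\le1,\qquad\|Db^{\mathsf T}\|\le1,\qquad\|\nabla\phi\|\le\tfrac12,$$

with operator norms for matrices. Then (3) satisfies Assumptions 1 and 2 with $H=O(n^2)$ and $\rho=1$.

The maximum norm with $d=n$ gives interacting diffusions. One example is $b(x)=A\sin x$ and $\phi(x)=\frac14\sum_i\sin x_i$, where $A$ has absolute row and column sums at most $1/2$. The matrix $A$ may be dense and nonsymmetric. The norm $|v|/\sqrt n$ gives, after rescaling space, diffusions with noise of size $n^{-1/2}$ in dimension up to $e^n$.

Next, consider configurations in $\{0,1\}^n$ on a connected simple graph with $n\ge2$ vertices. The values at the ends of each edge are exchanged at rate one. Each vertex $v$ in a nonempty boundary set is reset at rate one to a Bernoulli$(p_v)$ value. Let $K$ be the evolution over time $n^{-2}$.

**Proposition 2 (Exclusion).** Fix a real $\gamma\ne0$, and let $\phi$ be $\gamma$ times the number of particles in any given set of vertices. For every $x_0$, Assumptions 1 and 2 hold with $H=O_\gamma(n^5)$ and $\rho=\min(1,\pi/|\gamma|)$.

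Here neither the tilt nor the departure from equilibrium needs to be small.

## 5. Derivations

### 5.1. Notation

Let $\mathcal F_t$ contain the history of an ensemble up to and including its scores at time $t$. Let $\eta_t^u$ be the normalized weighted distribution of the particles in bin $u$. Write $\|Y\|_2=(\mathbb EY^2)^{1/2}$ and

$$\Delta_t(g)=\eta_{t+1}(g)-\eta_t(Kg).$$

Since the total weight is one, adding a constant to $g$ does not change $\Delta_t(g)$.

We use one consequence of Hoeffding's inequality repeatedly. If each of $k$ independent estimates lies in an interval with probability at least $3/4$, their median lies outside it with probability at most $e^{-k/8}$.

### 5.2. One-step variance

Given $\mathcal F_t$, the new particles are independent, and those from bin $u$ have law $\eta_t^uK$. Hence, as in [1],

$$\mathbb E[\Delta_t(g)\mid\mathcal F_t]=0,\qquad \mathbb E[\Delta_t(g)^2\mid\mathcal F_t]=\sum_u\frac{\omega_t(u)^2}{N_t(u)}\operatorname{Var}_{\eta_t^uK}(g). \tag{4}$$

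In particular, $\mathbb E\eta_t(g)=K^tg(x)$ for an ensemble started at $x$.

**Lemma 1.** Suppose that every bin receives at least $N_0$ children, and that $Kg^2\le Hh^2$ for a positive function $h$. On the event that all scores at time $t$ are within $1$ of $\log h$,

$$\mathbb E[\Delta_t(g)^2\mid\mathcal F_t]\le\frac{e^3H}{N_0}\,\eta_t(h)^2.$$

*Proof.* The values of $h$ within a bin differ by a factor of at most $e^3$. Thus

$$\operatorname{Var}_{\eta_t^uK}(g)\le H\eta_t^u(h^2)\le e^3H\eta_t^u(h)^2.$$

Insert this in (4), and use $\sum_u\omega_t(u)^2\eta_t^u(h)^2\le\eta_t(h)^2$. ∎

### 5.3. Proof of the forecast bound

Call the rough forecast at $\theta$ *valid* if, for all $x$ and $t\le S$, its error is at most $1$ with probability at least $3/4$. Call the precise forecast at $\theta$ *valid* if it satisfies the error bound in Theorem 1 for all such $x,t$.

**Lemma 2 (Refinement).** If the rough forecast at $\theta$ is valid, so is the precise forecast at $\theta$.

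*Proof.* Consider one run. By (4), $M_s=\eta_s(Z_{t-s}(\theta,\cdot))$ is a martingale from $M_0=Z_t(\theta,x)$ to $M_t=\eta_t(e^{\theta\phi})$.

Let $\tau$ be the first time that a score has error greater than $1$. Clipping cannot increase an error, so $\mathbb P(\tau<t)\le NSe^{-H/8}$.

There are at most $2H+1$ bins. On $\{\tau>s\}\in\mathcal F_s$, Assumption 1(b) lets us apply Lemma 1 with $h=Z_{t-s}(\theta,\cdot)$ and $N_0=H^{20}$. Therefore

$$\mathbb E(M_{t\wedge\tau}/M_0-1)^2\le(1+e^3H^{-19})^S-1\le250H^{-17}.$$

By Chebyshev's inequality, $|M_t/M_0-1|\le H^{-8}/2$ except with probability at most $1000/H+NSe^{-H/8}\le1/4$. In that case $|\log M_t-\log M_0|\le H^{-8}$. The median of $40H$ runs fails with probability at most $e^{-5H}$. ∎

**Lemma 3 (Extrapolation).** If the precise forecasts on $[0,\alpha_{j-1}]$ are valid, so are the rough forecasts on $(\alpha_{j-1},\alpha_j]$.

*Proof.* Fix $x,t$. For $\theta\in[0,1]$, Assumption 2 extends $\Lambda_t(\cdot,x)$ holomorphically to $|z-\theta|<\rho$. On that disc, $|Z_t(z,x)|\le e^{H\rho}Z_t(\theta,x)$, so the real part of $\Lambda_t(z,x)-\Lambda_t(\theta,x)$ is at most $H\rho$. The Borel–Carathéodory coefficient bound gives

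$$\frac{|\partial_\theta^k\Lambda_t(\theta,x)|}{k!}\le2H\rho^{1-k},\qquad k\ge1. \tag{5}$$

Now let $\theta\in(\alpha_{j-1},\alpha_j]$ and $q=q_j$. Each node satisfies $|\theta-\theta_i|\le\rho e^{-q}$. By (5) and the Lagrange remainder formula, interpolation of exact values has error at most $2He^{-qr}\le2/H$.

The node spacing is $\rho e^{-2q}/(2r)$. So the Lagrange basis polynomials $L_i$ satisfy

$$\sum_{i=1}^r|L_i(\theta)|\le\sum_{i=1}^r\frac{(2re^q)^{r-1}}{(i-1)!\,(r-i)!}=\frac{(4re^q)^{r-1}}{(r-1)!}\le(4e^{q+1})^{r-1}\le H^7.$$

Here we used $r^r/r!\le e^{r-1}$, $r-1\le2q^{-1}\log H$ and $q\ge1$. With probability at least $1-re^{-5H}$, the total error is at most $2/H+H^7H^{-8}\le1$. ∎

*Proof of Theorem 1.* For $\theta\le1/H$, we have $|\Lambda_t(\theta,x)|\le1$, so the rough forecast $0$ is valid. Lemmas 2 and 3 give validity on $[0,1]$ by induction.

A precise forecast uses at most $H^C$ operations of its own and at most $H^C$ precise forecasts from lower levels. Its cost is thus at most $H^{C(D+1)}$, and (1) applies. ∎

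### 5.4. Proof of the bound on time averages

*Proof of Theorem 2(i).* The cost bound follows from Theorem 1. From (2), we have $\mu(F)=1$, $1/(H+1)\le F\le e^{2H}$ and $1\le G\le Se^{2H}\le e^{3H}$. First suppose that $|f|\le F$. Put $\bar f=f-\mu(f)$ and $a_t=\|\eta_t(G)\|_2\ge1$.

*Short lags.* Assumption 1 gives $|Z_S(\theta,x_0)/Z(\theta)-1|\le3e^{-4H}$. By Theorem 1 and a union bound, all scores at time $t$ are within $1$ of $\log G$, except with probability at most $e^{-4H}$.

For $0\le i<S$, Minkowski's inequality and Assumption 1(b) give

$$K[(K^if)^2]\le H(K^{i+1}F)^2\le HG^2.$$

When the scores are accurate, apply Lemma 1 with $N_0=H^{10}$. Otherwise, bound the variance in (4) by $e^{4H}/N_0$. This yields

$$\|\Delta_t(K^if)\|_2\le\Big(\frac{e^3Ha_t^2+1}{H^{10}}\Big)^{1/2}\le\frac{a_t}{3S^2},\qquad i<S. \tag{6}$$

*Long lags.* We have $|K^i\bar f(x)|\le2e^{2H}\|K^i(x,\cdot)-\mu\|_{TV}$. Jensen's inequality, unbiasedness and Assumption 1(c) imply

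$$\|\eta_t(K^i\bar f)\|_2^2\le\mathbb E\,\eta_t\big((K^i\bar f)^2\big)\le12e^{4H-i/H}.$$

With $\delta_i=4e^{2H-i/(2H)}$, it follows that

$$\|\Delta_t(K^if)\|_2\le\delta_i,\qquad|K^i\bar f(x_0)|\le\delta_i,\qquad\sum_{i\ge S}\delta_i\le1. \tag{7}$$

*Stability.* Telescoping gives

$$\eta_t(K^sf)-\mu(f)=K^{t+s}\bar f(x_0)+\sum_{j=0}^{t-1}\Delta_{t-1-j}(K^{s+j}f). \tag{8}$$

Take $f=F$, apply (6) and (7), and sum over $1\le s\le S$. For $t\ge S$,

$$a_t\le3S+\frac13\max_{t-S\le j<t}a_j.$$

Since $a_t\le Se^{2H}$ at all times, induction gives $a_t\le\frac92S+3^{-k}Se^{2H}$ for $t\ge kS$. In particular, $a_t\le6S$ for $t\ge2HS$.

*Averaging.* Take $s=0$ in (8) and sum over $t_0\le t<t_0+T$. For each fixed $j$, the increments are orthogonal. Minkowski's inequality in $j$, with (6) and (7), gives

$$T\|\widehat\mu_T(f)-\mu(f)\|_2\le1+\sqrt T\Big(S\cdot\frac{6S}{3S^2}+1\Big)\le4\sqrt T.$$

Finally, rounding $\theta\in[0,1]$ to the nearest multiple of $1/H$ shows that $e^{\theta\phi}\le e(H+1)Z(\theta)F$. Rescaling $f$ proves (i). ∎

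Part (ii) needs a converse to Chernoff's bound. The next proof adapts a reflection argument of Michelen and Sahasrabudhe [15]. Let $\mu_\theta=e^{\theta\phi}\mu/Z(\theta)$.

**Lemma 4.** With $\ell=C\rho^{-1}\log H$,

$$\mu_\theta\big(|\phi-\Lambda'(\theta)|\le\ell\big)\ge1/H,\qquad\theta\in[0,1].$$

*Proof.* By Assumption 1(c), $Z_t(\cdot,x_0)\to Z$ locally uniformly. Hurwitz's theorem shows that $Z$ also satisfies Assumption 2, so (5) holds for $\Lambda$. Put

$$\lambda(z)=\Lambda(\theta+z)-\Lambda(\theta)-z\Lambda'(\theta),\qquad u=\operatorname{Re}\lambda,\qquad\sigma^2=\Lambda''(\theta),\qquad\epsilon=\frac\rho{8\log H}.$$

Then $u(x+iy)\le u(x)$, and $|\lambda'|\le32H$ on $|z|\le3\rho/4$.

Fix $0<h\le\epsilon$. On $[-\rho/2,\rho/2]\times[0,h]$, consider the harmonic function

$$u(x+iy)-u(x+i(2h-y))+128Hh\sin\Big(\frac{h-y}h\Big)\frac{\cosh(x/h)}{\cosh(\rho/(2h))}.$$

It vanishes on the top edge and is nonnegative on the bottom edge. On the vertical edges, the difference of the first two terms is at least $-64H(h-y)$, and the last term is at least $64H(h-y)$. The maximum principle makes the function nonnegative throughout. Its $y$-derivative on the top edge is therefore nonpositive. For $|x|\le\rho/4$, this gives

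$$\operatorname{Im}\lambda'(x+ih)=-u_y(x+ih)\ge-128He^{-\rho/(4h)}\ge-\tfrac14.$$

Write $\lambda'(z)=\sum_{k\ge1}b_kz^k$, with real coefficients and $b_1=\sigma^2$. Then

$$b_k\epsilon^k=\frac2\pi\int_0^\pi\operatorname{Im}\lambda'(\epsilon e^{i\alpha})\sin(k\alpha)\,d\alpha.$$

Use $|\sin k\alpha|\le k\sin\alpha$ and $|\operatorname{Im}\lambda'|\le\operatorname{Im}\lambda'+\frac12$. We obtain $|b_k|\epsilon^k\le k(\sigma^2\epsilon+1)$.

If $\sigma\ge1/\epsilon$, then $|b_k|\le2k\sigma^2\epsilon^{1-k}$, and so

$$|\lambda(is)+\sigma^2s^2/2|\le3\sigma^2|s|^3/\epsilon\le\sigma^2s^2/4,\qquad|s|\le\epsilon/12.$$

On this interval, $|e^{\lambda(is)}-e^{-\sigma^2s^2/2}|\le3\sigma^2|s|^3\epsilon^{-1}e^{-\sigma^2s^2/4}$. By Esseen's smoothing inequality, the distribution function of $\phi-\Lambda'(\theta)$ under $\mu_\theta$ is uniformly within $C_1/(\sigma\epsilon)$ of that of $\mathcal N(0,\sigma^2)$. Here $C_1$ is absolute.

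Take $\ell=10(2C_1+1)/\epsilon$. If $\sigma<\ell/2$, Chebyshev's inequality proves the lemma. Otherwise the Gaussian gives $[-\ell,\ell]$ mass at least $\ell/(10\sigma)$. The required probability is then at least $1/(\sigma\epsilon)\ge1/H$. ∎

*Proof of Theorem 2(ii).* If $a+\ell\le\Lambda'(0)$, take $\theta=0$. Otherwise choose $\theta\in[0,1]$ with $\Lambda'(\theta)=a+\ell$. In both cases, Lemma 4 gives

$$\mu(\phi\ge a)\ge H^{-1}e^{-2\ell}e^{-\theta a}Z(\theta).$$

Apply (i) to $f=e^{\theta a}\mathbf 1_{\{\phi\ge a\}}$. ∎

### 5.5. Proof of the lower bound

We construct a sequence of blocks, each of which hides the previous ones unless its coin tosses are unusually biased. Looking through one more block multiplies the cost by a power of $H$. Nevertheless, information hidden behind order $\log\log H$ blocks still affects the answer.

Let

$$n=\lfloor\sqrt H\rfloor,\qquad J=\lfloor\tfrac15\log\log n\rfloor,\qquad\gamma=\frac1{100\sqrt J}.$$

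An *experiment* starts from $Y_0=y\in\{0,1\}$ and has $J$ blocks. Block $j$ draws $n$ independent fair signs, one per step, with average $m_j$. In one more step it draws $U_j$ uniformly from $[-1,1]$ and sets

$$Y_j=\frac13\Big(m_j+m_j^8Y_{j-1}+\frac{U_j}n\Big). \tag{9}$$

Thus $|Y_j|\le1$. After $\tau=J(n+1)\le H$ steps, the outcome is $\gamma nY_J$.

To obtain an ergodic chain, keep $\tau$ experiments, of ages $1,\dots,\tau$. One step of $K$ discards the completed experiment, advances the others independently, and starts a new one. Let $\phi$ be the outcome of the completed experiment.

Then $K^\tau(x,\cdot)=\mu$ for all $x$. Moreover, each $Z_t(z,x)$ is the expectation of $e^{z\gamma nY_J}$ given an initial segment of one experiment. Write $Z^{(y)}=\mu(e^\phi)$ for the chain with parameter $y$.

**Lemma 5.** Both chains satisfy Assumptions 1 and 2 with $\rho=1$, for every $x_0$.

*Proof.* Parts 1(a) and 1(c) are immediate. At a sign step there are two equally likely outcomes, so 1(b) holds with constant $2$. Changing $U_j$ changes the outcome by at most $1$, so at that step it holds with constant $e$.

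For a multilinear polynomial $P$ in fair signs, let $[P]$ be the sum of the absolute values of its coefficients. Let $[P]_i$ be the same sum over monomials containing variable $i$. Barvinok [5, Theorem 1.2] proved that, for nonconstant $P$ and complex $\lambda$,

$$\mathbb Ee^{\lambda P}\ne0\qquad\text{if}\qquad|\lambda|\le\frac{0.55}{\sqrt{\deg P}\,\max_i[P]_i}.$$

Condition on an initial segment. Write each remaining $U_j$ as $\sum_{k\ge1}2^{-k}\epsilon_{jk}$ with fair signs $\epsilon_{jk}$, and truncate these series. We have $[PQ]\le[P][Q]$ and $[PQ]_i\le[P]_i[Q]+[P][Q]_i$. Induction in (9) therefore gives

$$[Y_j]\le1,\qquad[Y_j]_i\le3/n,\qquad\deg Y_j\le8j.$$

Since $2\gamma<0.55/(3\sqrt{8J})$, the conditional expectation of $e^{z\gamma nY_J}$ has no zeros in $|z|<2$. Hurwitz's theorem removes the truncation. ∎

**Lemma 6.** We have $Z^{(1)}>4Z^{(0)}$.

*Proof.* Let $\bar Y(m,y)$ be the value of $Y_J$ with all $U_j=0$. Then $|Y_J-\bar Y|\le1/(2n)$ and $|\partial\bar Y/\partial m_j|\le3$. Define

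$$I(s)=\int_0^s\operatorname{artanh}v\,dv,\qquad V_y=\max_{m\in[-1,1]^J}\Big(\gamma\bar Y(m,y)-\sum_jI(m_j)\Big).$$

Every maximizer is interior and satisfies

$$\operatorname{artanh}m_j=\gamma\,\partial\bar Y/\partial m_j. \tag{10}$$

In particular, $|m_j|\le3\gamma$. Rounding to attainable block averages thus changes the objective by $O(J/n)$. Each attainable average $s$ has probability between $e^{-nI(s)}/(n+1)$ and $e^{-nI(s)}$. Hence

$$\log Z^{(y)}=nV_y+O(J\log n). \tag{11}$$

The coefficients of $\bar Y$ are nonnegative and $I$ is even, so $V_0$ has a maximizer $m$ with nonnegative entries. Put $P_j=\gamma\prod_{i>j}(m_i^8/3)$. Evaluating the objective for $y=1$ at this point gives $V_1\ge V_0+P_0$.

By (10), $m_j\ge\tanh(P_j/3)\ge P_j/4$. Since $P_j\le1/100$,

$$P_{j-1}=P_jm_j^8/3\ge(P_j/4)^9\ge P_j^{12}.$$

Our choice of $J$ gives $12^J\le\sqrt{\log n}$. Therefore $P_0\ge\gamma^{12^J}\ge n^{-1/2}$ for large $n$. By (11), $\log(Z^{(1)}/Z^{(0)})\ge\sqrt n-O(J\log n)$. ∎

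*Proof of Theorem 3.* Suppose that the cost is at most $M=n^{J/10}$. The guarantee holds for every initial state, so we may draw $x_0$ from $\mu$ using independent partial experiments.

The algorithm then grows a tree of partial experiments and reads at most $M$ completed outcomes. Call a node at the end of block $j$ a *checkpoint of level $j$*. The root has level $0$ and value $y$.

We generate the randomness only when it is needed. To *evaluate* a checkpoint $w$ of level $j\ge1$ for the first time, let $v$ be its ancestor of level $j-1$. Draw the signs between $v$ and $w$ that have not yet been drawn, and let $m$ be the block average.

- If $|m|>n^{-1/4}$, evaluate $v$ and apply (9) with a fresh uniform variable.
- Otherwise, $W=nm^8Y(v)+U$ is uniform on an interval of length $2$ containing $[-1+1/n,1-1/n]$, whatever $Y(v)$ is. With probability $1-1/n$, draw $W$ uniformly from this common interval. With probability $1/n$, declare a *leak*, evaluate $v$, and draw $W$ uniformly from the remainder. Set $Y(w)=(m+W/n)/3$.

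Values are stored for later use. This procedure gives each checkpoint the conditional law in (9), using randomness attached to its own block. Delaying independent draws until they are inspected does not change their joint law. So the procedure reproduces everything the algorithm observes.

Let $R_j$ count the evaluated checkpoints of level $j$. Then $R_0\le\dots\le R_J\le M$. Let $\mathcal B$ be the event that, in some evaluation, the newly drawn signs have a partial sum exceeding $n^{5/8}$ in absolute value. The maximal form of Hoeffding's inequality gives

$$\mathbb P(\mathcal B)\le2JMe^{-n^{1/4}/2}.$$

Fix a checkpoint $v$ of level $j-1$. The signs drawn in block $j$ below $v$ form a union of paths starting at $v$. Each new evaluation extends an initial segment of one such path. Outside $\mathcal B$, after $k$ evaluations at level $j$ below $v$, all drawn partial sums from $v$ are therefore at most $kn^{5/8}$ in absolute value. Obtaining $|m|>n^{-1/4}$ requires $k>n^{1/8}$.

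It follows that, outside $\mathcal B$, at most $n^{-1/8}R_j$ checkpoints of level $j-1$ are evaluated because of a large block average. The expected number of leaks at level $j$ is at most $\mathbb ER_j/n$. Hence

$$\mathbb ER_{j-1}\le2n^{-1/8}\,\mathbb ER_j+M\,\mathbb P(\mathcal B).$$

Iterating gives

$$\mathbb P(\text{the root is evaluated})=\mathbb ER_0\le(2n^{-1/8})^JM+JM\,\mathbb P(\mathcal B),$$

which tends to zero as $n\to\infty$.

Unless the root is evaluated, the simulations for $y=0$ and $y=1$ with the same randomness give the same output. By Lemma 6, no output is correct for both. They cannot both succeed with probability $3/4$. The cost must therefore exceed $n^{J/10}\ge H^{c\log\log H}$. ∎

**Remark 1.** Suppose that $5\le k=\lfloor1/\rho\rfloor\le H$. Use an experiment with $k$ fair signs whose outcome is $k$ if all are positive, and $0$ otherwise. Its conditional generating functions have the form $1-p+pe^{kz}$, with no zeros for $|\operatorname{Im}z|<\pi/k$. The resulting chain satisfies both assumptions, and $\mu(e^\phi)\ge(e/2)^k>4$.

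By a union bound, $M$ evaluations distinguish it from $\phi=0$ with probability at most $M2^{-k}$. So the optimal blind cost is at least $2^{\lfloor1/\rho\rfloor-1}$.

### 5.6. Proofs for the examples

We first prove a zero-freeness criterion for Gaussian integrals. The use of a diffusion with complex drift comes from complex Langevin dynamics [17].

**Lemma 7.** Let $\|\cdot\|$ be a conjugation-invariant norm on $\mathbb C^k$. Suppose that $\Phi$ is holomorphic on $\{\|\operatorname{Im}z\|<R\}$, with $\|\nabla\Phi\|\le M<R$. Then $\mathbb Ee^{\Phi(\zeta)}\ne0$ for a standard Gaussian $\zeta\in\mathbb R^k$.

*Proof.* Fix $M'\in(M,R)$. For $0\le t\le1$, put

$$U(t,z)=\mathbb Ee^{\Phi(z+\sqrt t\zeta)},\qquad\Omega_t=\{\|\operatorname{Im}z\|\le M'(1-t)\}.$$

Call $t$ *bad* if $\|\nabla U(t,z)\|\ge M'|U(t,z)|$ for some $z\in\Omega_t$ and some $\Phi$ satisfying the hypotheses. By a real translation and subtraction of a constant, we may take $\operatorname{Re}z=0$ and $\Phi(0)=0$. Such functions form a compact family by Montel's theorem, and they grow at most linearly. Dominated convergence shows that the bad times form a closed set. Time $0$ is not bad.

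Suppose that there is a first bad time $t_*$. For $t<t_*$, the field $v=\nabla U/U$ is defined on a neighborhood of $\Omega_t$, where $\|v\|<M'$. The heat equation for $U$ gives

$$\partial_tv=\tfrac12\sum_j\partial_j^2v+\sum_jv_j\partial_jv.$$

For $z\in\Omega_t$, solve $d\Xi_s=v(t-s,\Xi_s)\,ds+dW_s$ from $\Xi_0=z$, where $W$ is a real Brownian motion. The imaginary part moves at speed less than $M'$, so $\Xi_s\in\Omega_{t-s}$ for $s\le t$. By Itô's formula, $v(t-s,\Xi_s)$ is a bounded martingale. Thus

$$\|v(t,z)\|=\|\mathbb E\nabla\Phi(\Xi_t)\|\le M.$$

Letting $t\uparrow t_*$ gives $\|\nabla U\|\le M|U|$ on $\Omega_{t_*}$. At a point witnessing that $t_*$ is bad, we must then have $U=0$. Grönwall's inequality along segments forces $U(t_*,\cdot)$ to vanish on the convex set $\Omega_{t_*}$, which contains $\mathbb R^k$. This is impossible, since Gaussian convolution is injective on continuous functions of at most exponential growth.

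No time is bad, so $U(1,0)\ne0$. ∎

*Proof of Proposition 1.* Let $B(x)=x+(b(x)-2x)/n$. On the tube $\{\|\operatorname{Im}x\|<1\}$, both $\|DB\|$ and $\|DB^{\mathsf T}\|$ are at most $1-1/n$. Since $B$ is real on $\mathbb R^d$,

$$\|\operatorname{Im}B(x)\|\le(1-1/n)\|\operatorname{Im}x\|.$$

Start (3) at any real point, and allow complex noise with $\max_s\|\operatorname{Im}\zeta_s\|<n^{-1/2}$. By induction, the trajectory stays in the tube. The chain rule gives $\max_s\|\nabla_{\zeta_s}\phi(X_t)\|\le n^{-1/2}/2$. Lemma 7, with the norm $\max_s\|\zeta_s\|$ and $\Phi=z\phi(X_t)$, shows that $Z_t(z,x)\ne0$ for $|z|<2$. This proves Assumption 2.

The chain rule also gives $|\nabla_x\Lambda_t(\theta,x)|\le\sqrt n/2$ on $\mathbb R^d$. Thus $g(\zeta)=\Lambda_t(\theta,B(x)+\zeta/\sqrt n)$ is $\frac12$-Lipschitz. Gaussian concentration and Jensen's inequality give $\mathbb Ee^{2g}\le e^{1/2}(\mathbb Ee^g)^2$, which proves 1(b).

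At real points, the spectral radius of $DB^{\mathsf T}DB$ is at most $(1-1/n)^2$. So $B$ is a Euclidean contraction, and the chain has a unique invariant distribution $\mu$. Since $B(0)=0$, the mean of $|x|$ is at most $\sqrt{nd}$ under both $K^s(0,\cdot)$ and $\mu$. Use the same noise for $t-1$ steps and compare Gaussian laws at the last step. This gives

$$\|K^t(x,\cdot)-K^t(x',\cdot)\|_{TV}\le\sqrt n\,(1-1/n)^{t-1}|x-x'|.$$

The left side of 1(c) is therefore at most $\min(1,e^{Cn-t/n})$. Hence 1(c) holds with $H=O(n^2)$, and 1(a) is immediate. ∎

*Proof of Proposition 2.* A polynomial is *stable* if it has no zero at which every variable has positive imaginary part. For a stable multiaffine polynomial, every convex combination of it with its image under a transposition of two variables is stable. See [6] and [13, Theorem 5.1].

Evolution along one edge acts in this way on the generating polynomial of the configuration. Evolution at one boundary vertex is obtained by adjoining an independent Bernoulli site, applying the same operation, and setting the new variable to $1$. It also preserves stability. By the Trotter formula and Hurwitz's theorem, the generating polynomial is stable at all times, from every initial configuration.

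Set the variables outside the chosen vertex set to $1$, and identify the others. The result is stable with nonnegative coefficients, so its zeros are real and nonpositive. Hence $Z_t(z,x)\ne0$ for $|\operatorname{Im}z|<\pi/|\gamma|$.

Couple two configurations using the same exchanges and resets. Their Hamming distance never increases, so changing $k$ sites changes $Z_t(\theta,\cdot)$ by a factor of at most $e^{k|\gamma|}$. One step contains a Poisson number of updates with mean at most $1$, and each changes at most two sites. Therefore

$$K[Z_t(\theta,\cdot)^2](x)\le\exp(e^{4|\gamma|}-1)Z_t(\theta,x)^2,\qquad Z_{t+1}(\theta,x)\ge e^{-1}Z_t(\theta,x).$$

This proves 1(b).

Under the coupling, each discrepancy follows a symmetric random walk killed at rate one on the boundary. Its Green function from a vertex $v$ is bounded by the effective resistance from $v$ to the killed state, which is at most $n$. Its mean lifetime is thus at most $n^2$. Markov's inequality and the Markov property give

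$$\|K^t(x,\cdot)-\mu\|_{TV}\le n\,2^{-\lfloor t/(2n^4)\rfloor}.$$

Parts 1(a) and 1(c) follow with $H=O_\gamma(n^5)$. ∎

## References

1. D. Aristoff. An ergodic theorem for the weighted ensemble method. *J. Appl. Probab.* 59 (2022). arXiv:1906.00856.
2. D. Aristoff, J. Copperman, G. Simpson, R. J. Webber and D. M. Zuckerman. Weighted ensemble: Recent mathematical developments. *J. Chem. Phys.* 158 (2023).
3. D. Aristoff and D. M. Zuckerman. Optimizing weighted ensemble sampling of steady states. *Multiscale Model. Simul.* 18 (2020).
4. A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.
5. A. Barvinok. Computing the partition function of a polynomial on the Boolean cube. arXiv:1503.07463.
6. J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22 (2009).
7. F. Cérou, S. Martel and M. Rousset. Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics. arXiv:2212.04750.
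8. T. Dean and P. Dupuis. Splitting for rare event simulation: A large deviation approach to design and analysis. *Stochastic Process. Appl.* 119 (2009).
9. Z. Fan, Y. Qiu, H. Wang, W. Cui and C. Fang. Foresight: Learning twisted SMC for rare events from reversed relaxations. arXiv:2611.00903.
10. N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
11. G. A. Huber and S. Kim. Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophys. J.* 70 (1996).
12. H. Lee, M. Santana-Gijzen and J. Weare. Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717.
13. T. M. Liggett. Distributional limits for the symmetric exclusion process. arXiv:0710.3606.
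14. M. Lin, R. Chen and J. S. Liu. Lookahead strategies for sequential Monte Carlo. *Statist. Sci.* 28 (2013).
15. M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.
16. C. A. Naesseth, F. Lindsten and T. B. Schön. Nested sequential Monte Carlo methods. *Proc. ICML* (2015).
17. G. Parisi. On complex probabilities. *Phys. Lett. B* 131 (1983).
18. V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.* 46 (2017).
19. A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82 (1989).
20. R. J. Webber, D. Aristoff and G. Simpson. A splitting method to reduce MCMC variance. arXiv:2011.13899.
21. C. N. Yang and T. D. Lee. Statistical theory of equations of state and phase transitions. I. *Phys. Rev.* 87 (1952).
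22. Y. Yin and X. Zhang. Deterministic approximate counting beyond bounded degree. arXiv:2611.41741.
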